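\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm,natbib,algorithm,algorithmic}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\e{\varepsilon}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\bu{\mathbf{u}}
\def\bv{\mathbf{v}}
\def\bb{\mathbf{b}}
\def\p{\mathbf{p}}
\def\al{{\bm\alpha}}
\def\be{{\bm\beta}}
\def\N{\mathcal{N}}
\def\cM{\mathcal{M}}
\def\Mh{\widehat{M}}
\def\Ot{\widetilde{O}}
\def\ii{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\title{High Dimensional Distance Metric Learning in Nearly Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the cost of learning a Mahalanobis metric from $N$ triplets of $s$-sparse vectors in $\R^d$. Known guarantees either require the data or the metric to be of low effective rank, or pay for dense matrix operations. We show that both can be avoided. For a convex Lipschitz loss and a convex regularizer of the form $\tr\phi(M)$, learning over the positive semi-definite cone reduces to $\Ot(\e^{-6})$ ridge regressions and takes time $\Ot(Ns/\e^6)$. The learned metric is exactly feasible and may have full rank. Its excess objective is of order $\e$ times the mean squared training distance under the optimal metric $M_*$, plus $\e\tr(M_*)/N$. We also maximize the smallest triplet margin over $0\preceq M\preceq I$, to additive error $\e$, in time $\Ot(Ns/\e^4)$. Both algorithms are adaptive forms of dual random projection. They rest on perturbing the dual matrix by a random scalar multiple of the data covariance. This makes the dual smooth with no polynomial loss in the dimension, and it turns the projection onto the cone into ridge regressions.
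\end{abstract}

\section{Introduction}

Distance metric learning (DML) looks for a positive semi-definite (PSD) matrix $M$ under which similar examples are close and dissimilar examples are far apart. It is used in clustering \citep{xing}, nearest neighbor classification \citep{itml,lmnn} and ranking \citep{oasis}. Two operations make it expensive in high dimension. A gradient step on a $d\times d$ matrix costs $d^2$ for each dense training constraint, and keeping the matrix PSD costs an eigendecomposition. The one-projection paradigm of \citet{oasis} postpones the eigendecomposition to the end. It still pays for it once, and its output need not solve the constrained problem.

\citet{durp} proposed dual random projection to reduce the first cost. Their method estimates the dual variables from $m$ random projections of the data and rebuilds the metric from the original vectors. They prove recovery when the data have rank $r$ and $m=\Omega(r\log r)$. Their bound for general data contains a factor that equals the number $N$ of triplets when all difference vectors have unit length, and it is then informative only for $m=\Omega(N^2)$. The question behind their work is thus left open: \emph{can a full rank metric be learned from full rank data in about the time it takes to read the data?}

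We answer this question affirmatively, at the accuracy that corresponds to knowing distances up to a factor $1\pm\e$. The proposed method, \emph{adaptive dual random projection}, repeats two steps:
\begin{itemize}
\item draw a few Gaussian projections whose covariance is the metric encoded by the current dual variables;
\item update the dual variables from the distances between the projected points.
\end{itemize}
It needs $\Ot(\e^{-2})$ rounds of $\Ot(\e^{-2})$ projections, and it never forms a $d\times d$ matrix. It covers the hinge loss, the Frobenius, trace and LogDet regularizers, and hard bounds on the spectrum. In particular it covers the weak regularization $\lambda=1/N$ used in the experiments of \citet{durp}. The PSD constraint is enforced exactly. In fact the method depends on it, since only a PSD matrix can serve as a covariance.

The difficulty lies in the first step. The metric encoded by the dual variables is a nonsmooth function $g(S)$, such as the positive part, of an indefinite matrix $S$. The eigenvalues of $S$ that matter can be of order $1/d$ while the largest is of order one, so a polynomial approximation of $g$ needs degree $d^{\Omega(1)}$. Whitening the data removes this spread, but it also changes the regularizer. Our solution is to replace $g(S)$ by the average of $g(S+\xi E)$, where $E$ is the regularized data covariance and $\xi$ is a small random \emph{scalar}. This average respects the original regularizer, and yet it can be written exactly in terms of whitened matrices.

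Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:method} gives the algorithms and the main theorems, Section~\ref{sec:conseq} applies them to standard formulations, and Section~\ref{sec:concl} lists open questions. The proofs are in the appendix.

\section{Related Work}
\label{sec:related}

Convex DML solvers use an eigendecomposition in every iteration \citep{xing,lmnn,shen} or a dense update for every constraint \citep{itml,oasis}. Dual random projection goes back to \citet{zhang}. Later analyses of it \citep{wang}, and of metric learning from projected data \citep{palias}, need a number of projections that grows with an effective dimension of the data.

Fast approximate solvers for semidefinite programs \citep{arora,hazan,carmon} work over matrices of bounded trace. Their iteration counts are polynomial in the trace bound, which is of order $d$ for the Euclidean metric itself. Width-independent solvers \citep{alo} are restricted to packing programs and their duals, and their extension to a capped spectrum \citep{cmy} pays for the rank. The closest optimization result is the nearly linear time solver of \citet{jt} for games between a box and the unit-trace PSD matrices. If the regularizer is linear and the spectrum is unconstrained, such a solver can be run in whitened coordinates. This does not extend to the Frobenius regularizer or to the constraint $M\preceq I$. To our knowledge, no nearly linear time algorithm was known in either case for solutions of high rank. We borrow from this literature the use of sketches to evaluate an implicit PSD iterate \citep{arora}, and of one random vector per round \citep{carmon}. Our dual update is a generalized conditional gradient step \citep{bach}.

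\citet{frostig} reduce projection onto the top eigenspace of a covariance matrix to ridge regression. \citet{musco} use such reductions to estimate spectral sums, and \citet{ds} estimate the nuclear norm in time $\Ot(\mathrm{nnz}+d^2)$ at constant accuracy. These works evaluate a function of one given Gram matrix. We optimize over a family of indefinite matrices, and our bounds have no $d^2$ term.

Smoothing by perturbation is standard \citep{kv}, and for matrices it is usually done with Gaussian matrix noise \citep{kw,jiang}. Adapting the smoothing to the absolute values of the constraints is an idea of \citet{sherman} for linear programs. Our identity \eqref{eq:identity} is a matrix form of spectral averaging \citep{bs}. It is closely related to the operator change of variables of Cheng and Liu, which treats the case where $g$ is a step function \citep[see][Theorem~2.7]{lhc}. What we add to it are the smoothness inequality and the sampling algorithm (Lemmas~\ref{lem:smooth} and~\ref{lem:sample}).

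\section{Adaptive Dual Random Projection for Distance Metric Learning}
\label{sec:method}

We are given triplets $(\x_t,\x_t^+,\x_t^-)$, $t=1,\dots,N$, in which $\x_t$ should be closer to $\x_t^+$ than to $\x_t^-$. Put
\[
\bu_t=\x_t-\x_t^-,\qquad \bu_{N+t}=\x_t-\x_t^+,\qquad A_t=\bu_t\bu_t^\top-\bu_{N+t}\bu_{N+t}^\top .
\]
Each $\bu_a\in\R^d$ has norm at most $1$ and at most $s$ nonzero entries, so dense data have $s=d$. Unused features are dropped, which gives $d\le 2Ns$. Let $\y(M)=(\bu_a^\top M\bu_a)_{a=1}^{2N}$ be the vector of squared distances. We study the problem
\begin{equation}
\min_{0\preceq M\preceq BI}\ F(M)=L(\y(M))+\Psi(M),\qquad \Psi(M)=\tr\phi(M). \label{eq:primal}
\end{equation}
The loss $L:\R^{2N}\to\R$ is convex, satisfies $|L(\y)-L(\y')|\le\frac1N\|\y-\y'\|_1$, and has subgradients computable in time $O(N)$. The main example is $\frac1N\sum_t\ell(\ip{M}{A_t})$ with $\ell$ convex and $1$-Lipschitz. Pairwise losses are also allowed. The function $\phi:[0,B]\to[0,\infty]$ is closed and convex with minimum value $0$, and we set $\phi=\infty$ outside $[0,B]$. Examples are $\lambda x^2/2$, $\lambda x$, $\lambda(x-1-\ln x)$ and $0$. The bound $B\ge1$ enters the running time only through $\log B$. It can therefore be an active constraint, or be so large that it has no effect.

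Define the conjugates $L_*(\al)=\sup_\y\{\frac1N\al^\top\y-L(\y)\}$ and $\Psi_*(S)=\max_M\{\ip SM-\Psi(M)\}$. The dual of \eqref{eq:primal} is
\begin{equation}
\min_{\al\in[-1,1]^{2N}}\ L_*(\al)+\Psi_*(S(\al)),\qquad S(\al)=-\frac1N\sum_{a=1}^{2N}\alpha^a\bu_a\bu_a^\top . \label{eq:dual}
\end{equation}
Let $g(\tau)\in[0,B]$ be the largest maximizer of $x\mapsto\tau x-\phi(x)$. The maximum defining $\Psi_*(S)$ is attained at $M=g(S)$, because $\tr\phi(M)\ge\sum_j\phi(M_{jj})$ in an eigenbasis of $S$. For $\phi(x)=\lambda x^2/2$ and large $B$, we have $g(S)=\Pi_{PSD}(S)/\lambda$, where $\Pi_{PSD}$ is the projection onto the PSD cone.

Finally, fix $\nu\in(0,1]$ and let
\[
\Sigma=\frac1N\sum_{a=1}^{2N}\bu_a\bu_a^\top,\qquad E=\Sigma+\nu I .
\]
A \emph{ridge solve} computes $(\Sigma+\theta I)^{-1}\bb$, for some $\theta\ge\nu$, to inverse polynomial accuracy.

We count real arithmetic operations and scalar random draws. The notation $\Ot$ hides factors polylogarithmic in $N,d,B,1/\nu,1/\e$ and $1/\delta$. We assume that the $p$-point Gaussian quadrature rule for the measure $g(\tau)\,d\tau$ on an interval can be formed in time polynomial in $p$. This scalar computation does not involve the data. It needs only moments of $g$ \citep{gw}, which are elementary in all the examples above.

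\subsection{Smoothing Along the Covariance}

Fix $\e\in(0,1]$ and an integer $q\ge2$, and put $h=\e/2$. Let $\xi$ be a real random variable with density
\[
\rho(\xi)=C_\rho\left(1+\frac{(\xi+\e)^2}{h^2}\right)^{-q}.
\]
We replace $\Psi_*$ and $g$ by
\begin{equation}
\Phi(S)=\E\,\Psi_*(S+\xi E),\qquad \cM(S)=\E\,g(S+\xi E). \label{eq:smooth}
\end{equation}
The matrix $\cM(S)$ is an average of feasible metrics, so it is feasible. Lemma~\ref{lem:identity} gives a second expression for it:
\begin{equation}
\cM(S)=\int_\R g(\tau)K_\tau\,d\tau,\qquad K_\tau=E^{-1/2}\rho(Y_\tau)E^{-1/2},\qquad Y_\tau=E^{-1/2}(\tau I-S)E^{-1/2}. \label{eq:identity}
\end{equation}
The identity does not require $S$ and $E$ to commute. In it, the regularizer is only a nonnegative scalar weight, and the only matrix function is the rational function $\rho$ of a whitened matrix. From this we deduce that $\Phi$ is smooth in the norm defined by $E$, and that a sample from $\N(0,\cM(S))$ costs $\Ot(\e^{-2})$ ridge solves.

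Algorithm~\ref{alg:1} uses these samples as its random projections. Algorithm~\ref{alg:2} is a variant for the worst-case margin. It uses a single projection per round and reweights the covariance along with the triplets.

\begin{algorithm}[ht]
\caption{Adaptive Dual Random Projection}\label{alg:1}
\begin{algorithmic}[1]
\STATE Set $q=\lceil\log_2\frac{12Bd}{\delta}\rceil$, $\eta=\frac{\e^2}{64q}$, $T=\lceil\frac1\eta\ln\frac{32Bd}{\delta}\rceil$ and $m=\lceil\frac{300}{\e^2}\ln\frac{8NT}{\delta}\rceil$.
\STATE Choose $\al_0\in N\,\partial L(\mathbf 0)$.
\FOR{$k=0,\dots,T-1$}
\STATE Let $M_k=\cM(S(\al_k))$. Draw $R_k\in\R^{d\times m}$ with independent $\N(0,M_k/m)$ columns (Lemma~\ref{lem:sample}).
\STATE Compute $\widehat y_k^{\,a}=\|R_k^\top\bu_a\|_2^2$ for all $a$, and choose $\be_k\in N\,\partial L(\widehat\y_k)$.
\STATE Set $\al_{k+1}=(1-\eta)\al_k+\eta\be_k$.
\ENDFOR
\STATE Return $\al_0,\dots,\al_{T-1}$. They represent $\Mh=\sum_kc_kM_k$, where $c_k\propto(1-\eta)^{T-1-k}$ and $\sum_kc_k=1$.
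\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Adaptive Dual Random Projection for the Hard Margin}\label{alg:2}
\begin{algorithmic}[1]
\STATE Set $B=1$, $\phi=0$ on $[0,1]$, $\nu=1/N$ and $q=\lceil\log_2\frac{4d}{\e}\rceil$. Let $\p_0$ be uniform on $\{1,\dots,N\}$.
\STATE Set $b=C\ln\frac{2N}{\e\delta}$ for a large absolute constant $C$, $\eta=\e/b^2$ and $T=\lceil b^3/\e^2\rceil$.
\FOR{$k=0,\dots,T-1$}
\STATE Let $S_k=\sum_tp_k^tA_t$ and $E_k=\sum_tp_k^t(\bu_t\bu_t^\top+\bu_{N+t}\bu_{N+t}^\top)+\nu I$.
\STATE Let $M_k=\E\,g(S_k+\xi E_k)$. Draw $\z_k\sim\N(0,M_k)$ (Lemma~\ref{lem:sample}).
\STATE Set $p_{k+1}^t\propto p_k^t\exp(-\eta\,\z_k^\top A_t\z_k)$.
\ENDFOR
\STATE Return $\p_0,\dots,\p_{T-1}$. They represent $\Mh=\frac1T\sum_kM_k$.
\end{algorithmic}
\end{algorithm}

\subsection{Main Theoretical Results}

The first theorem concerns problem \eqref{eq:primal}. It assumes nothing about the spectrum of the data or of the optimal metric.

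\begin{thm}\label{thm:main}
Let $\e,\delta,\nu\in(0,1]$. The output of Algorithm~\ref{alg:1} satisfies $0\preceq\Mh\preceq BI$, and with probability at least $1-\delta$,
\[
F(\Mh)\ \le\ \min_{0\preceq M\preceq BI}\Big\{F(M)+\e\ip{\Sigma}{M}+\e\nu\tr M\Big\}+\delta .
\]
The algorithm uses $\Ot(\e^{-6})$ ridge solves and $\Ot(\e^{-6}Ns)$ other operations. Its total time is $\Ot(\e^{-6}(N+1/\nu)s)$, which is $\Ot(\e^{-6}Ns)$ for $\nu=1/N$.
\end{thm}

The quantity $\ip\Sigma M$ is twice the mean squared training distance under $M$. So $\e\ip\Sigma M$ is the Lipschitz bound on the change of the loss when every squared distance is multiplied by a factor in $[1-\e,1+\e]$. The trace term can be made negligible by taking $\nu$ polynomially small. The number of ridge solves is then still $\Ot(\e^{-6})$, and each can be done in time $\Ot(Ns+d^\omega)$ \citep{cohen}, where $\omega$ is the matrix multiplication exponent.

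An average loss can ignore a few triplets. The second theorem controls all of them, and its error has no instance-dependent factor.

\begin{thm}\label{thm:margin}
Let $\e,\delta\in(0,1]$ and $\gamma_*=\max_{0\preceq M\preceq I}\min_t\ip{A_t}{M}$. Algorithm~\ref{alg:2} runs in time $\Ot(\e^{-4}Ns)$. Its output satisfies $0\preceq\Mh\preceq I$, and with probability at least $1-\delta$,
\[
\min_t\,\ip{A_t}{\Mh}\ \ge\ \gamma_*-11\e .
\]
\end{thm}

Both algorithms return $\Mh$ in dual form, since its $d^2$ entries may outnumber those of the input. By Lemma~\ref{lem:sample}, we can multiply a vector by $\Mh$ in the time of $\Ot(\e^{-4})$ ridge solves. In the same time we can sample from $\N(0,\Mh)$, by adding suitably scaled independent samples from the distributions $\N(0,M_k)$. A matrix of $\Ot(\e^{-2})$ such samples is an explicit linear embedding. With high probability it reproduces the $\Mh$-distance of any fixed test pair within a factor $1\pm\e$, at a cost of $\Ot(s/\e^2)$ per pair.

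\section{Consequences for Standard Formulations}
\label{sec:conseq}

\subsection{Recovery and Approximation}

Let $\ell\ge0$ be convex and $1$-Lipschitz with $\ell(0)\le1$, such as the hinge loss. The objective of \citet{durp} is
\begin{equation}
f(M)=\frac\lambda2\|M\|_F^2+\frac1N\sum_{t=1}^N\ell(\ip M{A_t}). \label{eq:frob}
\end{equation}
They minimize $f$ over symmetric matrices and project the result, as a substitute for minimizing it over the PSD cone. Theorem~\ref{thm:main} handles both targets.

\begin{cor}\label{cor}
Let $0<2\delta\le\e\le1$ and $\nu=1/N$. In each case below, a PSD matrix $\Mh$ with the stated property can be computed, in dual form, in time $\Ot(\e^{-6}Ns)$ with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] If $\lambda\ge1/N$ and $M_*$ minimizes $f$ over the PSD cone, then
\[
\tfrac\lambda2\|\Mh-M_*\|_F^2\le f(\Mh)-f(M_*)\le\e\,(3+\ip\Sigma{M_*}).
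\]
\item[(b)] If $\lambda\ge1/N$ and $M_*$ minimizes $f$ over symmetric matrices, then, with $|M_*|=(M_*^2)^{1/2}$,
\[
\tfrac\lambda2\|\Mh-\Pi_{PSD}(M_*)\|_F^2\le\e\,(3+\ip\Sigma{|M_*|}).
\]
\item[(c)] If $\phi(0)=0$ in \eqref{eq:primal}, then $F(\Mh)\le\min F+5B\e$.
\item[(d)] If $F(M)\ge\mu\ip EM$ for some $\mu>0$ and all feasible $M$, then $F(\Mh)\le(1+\e/\mu)\min F+\delta$.
\end{enumerate}
\end{cor}

The factor $\ip\Sigma{|M_*|}$ in (a) and (b) can be large on some instances, and $\e$ must then be reduced accordingly. It is at most $\min\{2\|M_*\|_2,\sqrt{2/\lambda}\,\|\Sigma\|_F\}$. The second bound is smallest when the data have a flat spectrum, which is the case that low rank analyses exclude. Parts (c) and (d) have no such factor. Part (d) applies when a nonnegative objective is supplemented by penalties on the mean distance and the trace.

Theorem~\ref{thm:margin} also gives exact consistency. Suppose that some metric of condition number $\kappa$ satisfies $\bu_t^\top M\bu_t\ge(1+\gamma)\,\bu_{N+t}^\top M\bu_{N+t}$ for all $t$, where $0<\gamma\le1$ and $\bu_t\ne0$. Rescale each triplet so that its longer difference vector has norm $1$, and rescale $M$ so that $I/\kappa\preceq M\preceq I$. Then $\bu_t^\top M\bu_t\ge1/\kappa$, and hence $\gamma_*\ge\gamma/(2\kappa)$. A metric that orders \emph{every} triplet correctly is therefore found in time $\Ot(Ns\,(\kappa/\gamma)^4)$.

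\subsection{Efficiency}

Take $N=\Theta(d)$ and constant $\e$. Our running time is $\Ot(d^2)$ for dense data and $\Ot(d)$ for $s=O(1)$. In comparison, a single dense PSD projection takes time about $d^\omega$.

Low rank iterates cannot reach this accuracy. Consider \eqref{eq:frob} with the hinge loss, $N=d$, $\lambda=1/N$, orthonormal $\bu_1,\dots,\bu_N$, and $\bu_{N+t}=0$. A PSD matrix of rank $r\ge1$ has
\[
f(M)\ \ge\ \frac{(\tr M)^2}{2Nr}+1-\frac{\tr M}{N}\ \ge\ 1-\frac r{2N},
\]
while $f(I)=1/2$. A method that starts from zero and adds one rank-one term per iteration therefore needs $d/2$ iterations to reach error $1/4$. Here $\ip\Sigma{M_*}=1$, so Algorithm~\ref{alg:1} needs $O(\log^2d)$ rounds.

\section{Conclusion}
\label{sec:concl}

When the random projections are drawn from the current metric, dual random projection solves PSD-constrained DML in nearly linear time, with no rank assumption on the data or on the metric. The results are theoretical. We have run no experiments, and the powers of $1/\e$ and of the logarithms are large. It remains open to reduce these powers, and to decide whether the mean distance can be removed from Corollary~\ref{cor}(a) when $\lambda=1/N$.

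\appendix

\section{Proof of Theorem~\ref{thm:main}}

The proof uses four lemmas. So that they also apply to Algorithm~\ref{alg:2}, we state them for weighted data:
\begin{equation}
\Sigma=\sum_aw_a\bu_a\bu_a^\top,\qquad E=\Sigma+\nu I,\qquad S=\sum_a\sigma_aw_a\bu_a\bu_a^\top, \label{eq:weighted}
\end{equation}
where $w_a\ge0$, $\sum_aw_a\le2$ and $|\sigma_a|\le1$. Then $-E\preceq S\preceq E$, $\|S\|_2\le2$, $\|E\|_2\le3$ and $\tr E\le3d$.

We first record some properties of $\rho$. Since $(1+x^2)^{-q}\ge e^{-qx^2}$, we have $C_\rho\le\sqrt{q/\pi}/h$. For $x_0\ge0$,
\[
\int_{x_0}^\infty x\,(1+x^2/h^2)^{-q}dx=\frac{h^2}{2(q-1)}(1+x_0^2/h^2)^{1-q}.
\]
Symmetry and the cases $x_0=0$ and $x_0=h$ give
\begin{equation}
\E\xi=-\e,\qquad \E|\xi|\le\e+h\le3/2,\qquad \E(\xi+h)_+\le2^{-q}. \label{eq:moments}
\end{equation}
Moreover $\ln\rho$ is $\Lambda$-Lipschitz with $\Lambda=q/h$, because $2|x|/(h^2+x^2)\le1/h$.

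\subsection{The Smoothed Dual}

\begin{lem}\label{lem:identity}
For every bounded measurable function $g$, we have $\E\,g(S+\xi E)=\int g(\tau)K_\tau\,d\tau$, with $K_\tau$ as in \eqref{eq:identity}.
\end{lem}

\begin{proof}
By Rellich's theorem \citep[Section~II.6]{kato}, we can write $S+\xi E=\sum_{j=1}^d\lambda_j(\xi)\bv_j(\xi)\bv_j(\xi)^\top$, where the eigenvalues and the orthonormal eigenvectors are analytic in $\xi\in\R$. Differentiating $(S+\xi E)\bv_j=\lambda_j\bv_j$ and multiplying by $\bv_l^\top$ gives
\begin{equation}
\bv_l^\top E\bv_j=\lambda_j'\,\bv_l^\top\bv_j+(\lambda_j-\lambda_l)\,\bv_l^\top\bv_j'. \label{eq:hf}
\end{equation}
In particular $\lambda_j'=\bv_j^\top E\bv_j\ge\nu$, so $\lambda_j$ is an increasing bijection of $\R$. Let $\xi_j(\tau)$ be its inverse, and let $\mathbf e_j(\tau)$ be the unit vector in the direction of $E^{1/2}\bv_j(\xi_j(\tau))$. Substituting $\tau=\lambda_j(\xi)$ in the $j$-th term, we get
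\[
\E\,g(S+\xi E)=\int g(\tau)\,E^{-1/2}\Big(\sum_j\rho(\xi_j(\tau))\,\mathbf e_j(\tau)\mathbf e_j(\tau)^\top\Big)E^{-1/2}\,d\tau .
\]
Fix $\tau$. The equation $(\tau I-S)\bv_j=\xi_jE\bv_j$ says that $Y_\tau\mathbf e_j=\xi_j\mathbf e_j$. Let $l\ne j$. If $\xi_l\ne\xi_j$, then $\mathbf e_l\perp\mathbf e_j$ because $Y_\tau$ is symmetric. If $\xi_l=\xi_j$, then $\lambda_l=\lambda_j=\tau$ at this point, and \eqref{eq:hf} gives $\bv_l^\top E\bv_j=0$, so again $\mathbf e_l\perp\mathbf e_j$. Hence the $\mathbf e_j$ form an orthonormal eigenbasis of $Y_\tau$, and the sum in parentheses is $\rho(Y_\tau)$.
\end{proof}

\begin{lem}\label{lem:bias}
Let $\delta_0=3Bd\,2^{-q}$. For every feasible $M$,
\begin{align}
\Phi(S)&\ge\ip SM-\Psi(M)-\e\ip EM, \label{eq:lower}\\
\Phi(S)&\le\ip S{\cM(S)}-\Psi(\cM(S))-\tfrac\e2\ip E{\cM(S)}+\delta_0. \label{eq:upper}
\end{align}
\end{lem}

\begin{proof}
For \eqref{eq:lower}, take expectations in $\Psi_*(S+\xi E)\ge\ip{S+\xi E}M-\Psi(M)$. For \eqref{eq:upper}, put $M_\xi=g(S+\xi E)$, so that
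\[
\Phi(S)=\ip S{\cM(S)}-\E\,\Psi(M_\xi)+\E\big[\xi\ip E{M_\xi}\big].
\]
Jensen's inequality gives $\E\Psi(M_\xi)\ge\Psi(\cM(S))$. Since $0\le\ip E{M_\xi}\le3Bd$, we also have $\xi\ip E{M_\xi}\le-h\ip E{M_\xi}+3Bd\,(\xi+h)_+$. Now apply \eqref{eq:moments}.
\end{proof}

The next lemma bounds the second order term of $\Phi$ by a multiple of $\ip E{\cM(S)}$. The negative term in \eqref{eq:upper} will absorb it.

\begin{lem}\label{lem:smooth}
If $-tE\preceq S'-S\preceq tE$ and $\Lambda t\le1$, then
\[
\Phi(S')\le\Phi(S)+\ip{\cM(S)}{S'-S}+2\Lambda t^2\ip E{\cM(S)}.
\]
\end{lem}

\begin{proof}
The matrix $g(X)$ is a subgradient of $\Psi_*$ at $X$, so $\cM(S')$ is a subgradient of $\Phi$ at $S'$. Hence $\Phi(S')-\Phi(S)\le\ip{\cM(S')}{S'-S}$. Let $Y'_\tau=E^{-1/2}(\tau I-S')E^{-1/2}$. By Lemma~\ref{lem:identity}, it remains to bound
\begin{equation}
\ip{\cM(S')-\cM(S)}{S'-S}=\int g(\tau)\tr\big[(Y_\tau-Y'_\tau)(\rho(Y'_\tau)-\rho(Y_\tau))\big]\,d\tau. \label{eq:gap}
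\end{equation}
Fix $\tau$ and drop it from the notation. We have $\|Y-Y'\|_2\le t$. The logarithmic mean is at most the arithmetic mean, so for all real $y$ and $y'$,
\[
|\rho(y')-\rho(y)|\le\Lambda|y-y'|\,\frac{\rho(y)+\rho(y')}2 .
\]
Let $(y_j,\mathbf e_j)$ and $(y'_l,\mathbf e'_l)$ be orthonormal eigenpairs of $Y$ and $Y'$. Then $\mathbf e_j^\top(Y-Y')\mathbf e'_l=(y_j-y'_l)\,\mathbf e_j^\top\mathbf e'_l$, and therefore
\begin{align*}
\tr\big[(Y-Y')(\rho(Y')-\rho(Y))\big]
&=\sum_{j,l}(\mathbf e_j^\top\mathbf e'_l)^2(y_j-y'_l)\big(\rho(y'_l)-\rho(y_j)\big)\\
&\le\frac\Lambda2\sum_{j,l}\big(\mathbf e_j^\top(Y-Y')\mathbf e'_l\big)^2\big(\rho(y_j)+\rho(y'_l)\big)\\
&\le\frac{\Lambda t^2}2\big(\tr\rho(Y)+\tr\rho(Y')\big).
\end{align*}
By Weyl's inequality, the ordered eigenvalues of $Y$ and $Y'$ differ by at most $t$. Thus $\tr\rho(Y')\le e^{\Lambda t}\tr\rho(Y)\le3\tr\rho(Y)$. Since $g\ge0$, the integral in \eqref{eq:gap} is at most $2\Lambda t^2\int g(\tau)\tr\rho(Y_\tau)\,d\tau$. By Lemma~\ref{lem:identity}, this equals $2\Lambda t^2\ip E{\cM(S)}$.
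\end{proof}

\subsection{Drawing the Projections}

\begin{lem}\label{lem:sample}
Let $\zeta\in(0,1)$, and let $\Ot$ also hide powers of $\log(1/\zeta)$. Using $\Ot(\e^{-2})$ ridge solves and $\Ot(\e^{-2}Ns)$ other operations, we can do either of the following with failure probability at most $\zeta$:
\begin{enumerate}
\item[(i)] compute $\cM(S)\bb$ with error at most $\zeta\|\bb\|_2$, for a given vector $\bb$;
\item[(ii)] compute a vector $\z$ with $\|\z-\z^\circ\|_2\le\zeta$, where $\z^\circ$ is a random vector with law exactly $\N(0,\cM(S))$.
\end{enumerate}
Each ridge solve takes time $\Ot((N+1/\nu)s)$.
\end{lem}

\begin{proof}
In this proof, ``polynomial'' means polynomial in $N,d,B,2^q,1/\nu,1/\e$ and $1/\zeta$. In both algorithms $q=\Ot(1)$.

\emph{Step 1: factoring $K_\tau$.} Define
\[
Z_\pm=hE\pm\ii(\tau I-S+\e E),\qquad W_\pm=hZ_\pm^{-1},\qquad V_\pm=E^{1/2}W_\pm E^{1/2},\qquad Q_\pm=(W_\pm E)^{q-1}W_\pm .
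\]
Then $V_\pm=(I\pm\ii(Y_\tau+\e I)/h)^{-1}$, so $\rho(Y_\tau)=C_\rho V_+^qV_-^q$. Since $V_\pm^q=E^{1/2}Q_\pm E^{1/2}$,
\begin{equation}
K_\tau=C_\rho E^{-1/2}V_+^qV_-^qE^{-1/2}=C_\rho\,Q_+EQ_- . \label{eq:factor}
\end{equation}
For real $\tau$ we have $Q_-=Q_+^*$ and $\|V_\pm\|_2\le1$.

\emph{Step 2: a ridge preconditioner.} Let $\tau$ be real, and put $P=E+|\tau|I=\Sigma+(\nu+|\tau|)I$. For $\x\in\mathbb C^d$ we have $|\x^*(S-\e E)\x|\le2\x^*E\x$. Hence
\[
\mathrm{Re}\,\x^*Z_\pm\x=h\,\x^*E\x,\qquad |\mathrm{Im}\,\x^*Z_\pm\x|\ge|\tau|\|\x\|_2^2-2\x^*E\x .
\]
It follows that $\x^*P\x\le(3/h+1)|\x^*Z_\pm\x|\le(4/h)|\x^*Z_\pm\x|$. Also, $\tau I-S+\e E$ lies between $-2P$ and $2P$. Therefore
\begin{equation}
\text{all singular values of }P^{-1/2}Z_\pm P^{-1/2}\text{ lie in }[h/4,\,3]. \label{eq:cond}
\end{equation}

\emph{Step 3: quadrature.} Keep $\tau$ and $P$ fixed, and consider complex $\tau'$ with $|\tau'-\tau|\le\frac h8(\nu+|\tau|)$. Replacing $\tau$ by $\tau'$ in $Z_\pm$ changes the matrix in \eqref{eq:cond} by at most $h/8$ in norm. Since $E\preceq P$, we get $\|V_\pm\|_2\le8$ at $\tau'$. Thus \eqref{eq:factor} extends $K$ analytically to this disk, with norm at most $\Gamma=C_\rho64^q/\nu$.

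Cut the real line at the points $\pm\nu((1+h/16)^j-1)$ for $0\le j\le J$, and let $\Theta$ be the largest of them. Each bounded piece has length $\frac h{16}(\nu+|\tau|)$, where $\tau$ is its endpoint nearer to $0$. This is half the radius of the disk around $\tau$. By Cauchy's estimates, the Taylor polynomial of $K$ at $\tau$ of degree $2p-1$ has error at most $2\Gamma4^{-p}$ on the piece.

On each piece of positive mass, use the $p$-point Gaussian rule for $g(\tau)\,d\tau$. Its nodes lie in the piece, its weights are positive, and it is exact up to degree $2p-1$. The pieces have total mass at most $2B\Theta$, so the total quadrature error is at most $8B\Theta\Gamma4^{-p}$.

For the rest of the line, apply Lemma~\ref{lem:identity} to $g(\tau)\mathbf 1\{|\tau|>\Theta\}$. By \eqref{eq:moments} and Markov's inequality, this part of the integral has norm at most
\[
B\Pr\big(\|S+\xi E\|_2>\Theta\big)\le7B/\Theta .
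\]
Given an inverse polynomial $\zeta_1$, we can therefore choose $J=\Ot(1/\e)$ and $p=\Ot(1)$ so that the resulting $\Ot(1/\e)$ nodes $\tau_j$ and weights $\pi_j>0$ satisfy
\[
\|\widetilde M-\cM(S)\|_2\le\zeta_1,\qquad\text{where }\widetilde M=\sum_j\pi_jK_{\tau_j}.
\]
The nodes and the weights are polynomially bounded.

\emph{Step 4: products and samples.} For (i), compute $\widetilde M\bb$ from \eqref{eq:factor}. For (ii), note that by \eqref{eq:weighted} a sample from $\N(0,E)$ is a Gaussian combination of the $\bu_a$ plus a spherical Gaussian. It costs $O(Ns)$. Draw independent $\bb_j,\bb_j'\sim\N(0,E)$ and form
\[
\widetilde\z=\sum_j\sqrt{C_\rho\pi_j}\ \mathrm{Re}\big[Q_+(\tau_j)(\bb_j+\ii\bb_j')\big].
\]
The $j$-th term has covariance $C_\rho\pi_j\,\mathrm{Re}(Q_+EQ_+^*)=\pi_jK_{\tau_j}$, so $\widetilde\z\sim\N(0,\widetilde M)$. Write $\widetilde\z=\widetilde M^{1/2}\mathbf n$ with $\mathbf n$ standard Gaussian, enlarging the probability space if needed, and put $\z^\circ=\cM(S)^{1/2}\mathbf n$. For PSD matrices, $\|X^{1/2}-X'^{1/2}\|_2\le\|X-X'\|_2^{1/2}$. Hence $\|\widetilde\z-\z^\circ\|_2\le\sqrt{\zeta_1}\|\mathbf n\|_2$. For small enough $\zeta_1$, this is at most $\zeta/2$ with probability at least $1-\zeta/2$. Both tasks now reduce to $\Ot(1/\e)$ applications of matrices $Z_\pm^{-1}$.

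\emph{Step 5: applying $Z^{-1}$.} Let $Z=Z_\pm$ and $H=P^{-1}Z^*P^{-1}Z$, so that $Z^{-1}=H^{-1}P^{-1}Z^*P^{-1}$. By \eqref{eq:cond}, $H$ is self-adjoint for the inner product defined by $P$, with spectrum in $[h^2/16,9]$. On this interval, the Chebyshev series of $1/x$ reaches any inverse polynomial accuracy at degree $n=\Ot(1/h)$, and its coefficients are at most $32/h^2$ in absolute value. We evaluate it by the three-term recurrence. Each step costs $O(1)$ real ridge solves and $O(1)$ multiplications by $S$ and $E$.

The ridge solves are inexact. An error made in one step of the recurrence enters each later step multiplied by a Chebyshev polynomial of the second kind. Its $P$-norm therefore grows by a factor of at most $n+1$. The successive factors $W_\pm E$ in $Q_\pm$ do not increase the $E$-norm, because $\|V_\pm\|_2\le1$. The $P$-norm, the $E$-norm and the Euclidean norm are equivalent up to polynomial factors. So errors are amplified only polynomially, and inverse polynomial relative accuracy in the ridge solves suffices. There are $\Ot(\e^{-2})$ solves in all.

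\emph{Step 6: one ridge solve.} Let $U$ have columns $\sqrt{w_a}\,\bu_a$, and let $G=U^\top U+\theta I$. Then
\[
(\Sigma+\theta I)^{-1}\bb=\theta^{-1}\big(\bb-UG^{-1}U^\top\bb\big).
\]
Apply coordinate descent to the system in $G$, choosing coordinate $a$ with probability $G_{aa}/\tr G$. Each step multiplies the expected squared $G$-norm of the error by at most $1-\lambda_{\min}(G)/\tr G$ \citep{ll}. Here $\tr G/\lambda_{\min}(G)\le2N+2/\nu$. A step costs $\Ot(s)$ if we maintain the product of $U$ with the iterate. By Markov's inequality, $\Ot(N+1/\nu)$ steps give inverse polynomial error and failure probability. A union bound over the solves finishes the proof.
\end{proof}

\subsection{Convergence of Algorithm~\ref{alg:1}}

We now take $w_a=1/N$, and write $S_k=S(\al_k)$ and $\y_k=\y(M_k)$. The Lipschitz condition on $L$ places all $\al_k$ and $\be_k$ in $[-1,1]^{2N}$, so each $S_k$ has the form \eqref{eq:weighted}. The choice of $q$ gives $\delta_0\le\delta/4$. We draw the columns of $\sqrt m\,R_k$ by Lemma~\ref{lem:sample} with $\zeta=\delta/(64BmT)$. There are $mT=\Ot(\e^{-4})$ columns in total, which gives the stated cost. Each $M_k$ is feasible by \eqref{eq:smooth}, and so is $\Mh$.

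\emph{Accuracy of the distances.} Condition on the rounds before $k$. If the columns were exact, $\widehat y_k^{\,a}$ would be distributed as $y_k^a\,\chi_m^2/m$. We use the standard bound $\Pr(|\chi_m^2/m-1|>x)\le2e^{-m(x^2-x^3)/4}$ with $x=\e/8$, for which the right side is at most $2e^{-m\e^2/300}$. With probability at least $1-\delta/2$, all $2NT$ exact estimates then have relative error at most $\e/8$. With probability at least $1-\delta/2$, all calls to the sampler succeed. On both events, the sampler changes each $(\widehat y_k^{\,a})^{1/2}$ by at most $\zeta$, and hence each $\widehat y_k^{\,a}$ by at most $4B\zeta\le\delta/16$. So with probability at least $1-\delta$,
\begin{equation}
\frac2N\|\widehat\y_k-\y_k\|_1\le\frac\e4\ip E{M_k}+\frac\delta4\qquad\text{for all }k. \label{eq:jl}
\end{equation}
We assume \eqref{eq:jl} from now on.

\emph{Weak duality.} Put
\[
D(\al)=L_*(\al)+\Phi(S(\al)),\qquad F_\e=\min_M\{F(M)+\e\ip EM\}.
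\]
We have $\ip{S(\al)}M=-\frac1N\al^\top\y(M)$ and $L_*(\al)\ge\frac1N\al^\top\y(M)-L(\y(M))$. Together with \eqref{eq:lower}, these give
\[
\Delta_k:=D(\al_k)+F_\e\ge0 .
\]

\emph{One round.} The matrix $S_{k+1}-S_k=\eta(S(\be_k)-S_k)$ lies between $-2\eta E$ and $2\eta E$. Apply Lemma~\ref{lem:smooth} with $t=2\eta$, for which $\Lambda t=\e/16$ and $2\Lambda t^2=\eta\e/4$. Using also the convexity of $L_*$, we obtain
\[
D(\al_{k+1})\le(1-\eta)D(\al_k)+\eta\Big[L_*(\be_k)+\ip{S(\be_k)}{M_k}+\Phi(S_k)-\ip{S_k}{M_k}+\frac\e4\ip E{M_k}\Big].
\]
Since $\be_k/N$ is a subgradient of $L$ at $\widehat\y_k$,
\[
L_*(\be_k)+\ip{S(\be_k)}{M_k}=\frac1N\be_k^\top(\widehat\y_k-\y_k)-L(\widehat\y_k)\le-L(\y_k)+\frac2N\|\widehat\y_k-\y_k\|_1 .
\]
By \eqref{eq:upper},
\[
\Phi(S_k)-\ip{S_k}{M_k}\le-\Psi(M_k)-\frac\e2\ip E{M_k}+\frac\delta4 .
\]
When we insert these two bounds and \eqref{eq:jl}, the multiples of $\ip E{M_k}$ cancel. The bracket is at most $-F(M_k)+\delta/2$, and so
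\begin{equation}
\Delta_{k+1}\le(1-\eta)\Delta_k-\eta\big(F(M_k)-F_\e-\delta/2\big). \label{eq:rec}
\end{equation}

\emph{All rounds.} Unroll \eqref{eq:rec} and use $\Delta_T\ge0$. By the convexity of $F$,
\[
F(\Mh)\le\sum_kc_kF(M_k)\le F_\e+\frac\delta2+\frac{(1-\eta)^T}{1-(1-\eta)^T}\,\Delta_0 .
\]
It remains to bound $\Delta_0$. We have $L_*(\al_0)=-L(\mathbf 0)$, and \eqref{eq:upper} gives $\Phi(S_0)\le2B+1$. Taking $M=x_0I$ with $\phi(x_0)=0$ gives $F_\e\le L(\mathbf 0)+2B+3Bd$. Hence $\Delta_0\le8Bd$. Since $(1-\eta)^T\le\delta/(32Bd)$, the last term above is at most $\delta/2$. Thus $F(\Mh)\le F_\e+\delta$. \qed

\section{Proof of Theorem~\ref{thm:margin}}

The pair $(S_k,E_k)$ has the form \eqref{eq:weighted} with $w_t=w_{N+t}=p_k^t$. The algorithm draws $T=\Ot(\e^{-2})$ samples, for which we use Lemma~\ref{lem:sample} with $\zeta=\e\delta/(8bT)$. This gives the running time. Each $M_k$ lies between $0$ and $I$, and so does $\Mh$.

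Let $M_*$ attain $\gamma_*$. Compressing $M_*$ to the span of the $\bu_a$ preserves feasibility and all margins, so we may assume $\tr M_*\le2N$. Then $\ip{E_k}{M_*}\le4$. Here $\Psi$ vanishes on feasible matrices and $\delta_0\le\e$. Combining \eqref{eq:lower} and \eqref{eq:upper} gives
\begin{equation}
\ip{S_k}{M_k}\ge\ip{S_k}{M_*}-4\e-\delta_0\ge\gamma_*-5\e. \label{eq:response}
\end{equation}

Let $\z_k^\circ\sim\N(0,M_k)$ be the exact sample coupled with $\z_k$. Put $r_k^t=\z_k^\top A_t\z_k$ and $\bar r_k^{\,t}=(\z_k^\circ)^\top A_t\z_k^\circ$. Given the earlier rounds, each $\bu_a^\top\z_k^\circ$ is a centered Gaussian of variance at most $1$. If $C$ is large enough, each of the following events has probability at least $1-\delta/4$.
\begin{enumerate}
\item All calls to the sampler succeed.
\item $(\bu_a^\top\z_k^\circ)^2\le b-1$ for all $a$ and $k$. The failure probability is at most $4NTe^{-(b-1)/2}$.
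\item The $N+1$ averages
\[
\frac1T\sum_k\big(\bar r_k^{\,t}-\ip{A_t}{M_k}\big)\quad(1\le t\le N),\qquad
\frac1T\sum_k\Big(\sum_tp_k^t\bar r_k^{\,t}-\ip{S_k}{M_k}\Big)
\]
are all at most $\e$ in absolute value. Their terms are martingale differences whose conditional sub-exponential norms are bounded by an absolute constant. By Bernstein's inequality for martingales \citep[Theorem~2.19]{wainwright}, each bound fails with probability at most $2e^{-cT\e^2}$, for an absolute constant $c>0$.
\end{enumerate}
Assume all three events. The first two give $|r_k^t-\bar r_k^{\,t}|\le\e$ and $|r_k^t|\le b$. For losses in $[-b,b]$, exponential weights with step $\eta$ has regret at most $\ln N/\eta+\eta Tb^2/2$ \citep[Theorem~2.2]{cbl}. With our parameters this is at most $2\e T$. Hence, for every $t$,
\[
\ip{A_t}{\Mh}\ \ge\ \frac1T\sum_kr_k^t-2\e\ \ge\ \frac1T\sum_k\sum_{t'}p_k^{t'}r_k^{t'}-4\e\ \ge\ \frac1T\sum_k\ip{S_k}{M_k}-6\e .
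\]
By \eqref{eq:response}, the right side is at least $\gamma_*-11\e$. \qed

\section{Proof of Corollary~\ref{cor}}

In (a) and (b) we have $f(M_*)\le f(0)\le1$, so $\|M_*\|_F\le\sqrt{2N}$. We may therefore take $B=\sqrt{2N}$. Compression to the span of the $\bu_a$ does not increase $f$, so the unique minimizer has rank at most $2N$. Hence $\tr|M_*|\le2N$. Part (a) now follows from Theorem~\ref{thm:main} and the $\lambda$-strong convexity of $f$.

For (b), work in $\R^{2d}$ with the $4N$ vectors $(\bu_a,0)$ and $(0,\bu_a)$. Over PSD matrices $X$ with diagonal blocks $X_1$ and $X_2$, minimize
\[
\frac\lambda4\|X\|_F^2+\frac1{2N}\sum_t\ell(\ip{X_1-X_2}{A_t}).
\]
This is an instance of \eqref{eq:primal} with $2N$ in place of $N$, and its covariance is $\frac12\mathrm{diag}(\Sigma,\Sigma)$. Since $\ip{X_1}{X_2}\ge0$, we have $\|X\|_F^2\ge\|X_1-X_2\|_F^2$, so the objective is at least $f(X_1-X_2)/2$. Its minimizer is therefore $X_*=\mathrm{diag}(\Pi_{PSD}(M_*),\Pi_{PSD}(-M_*))$, which attains $f(M_*)/2$. Theorem~\ref{thm:main} with ridge parameter $1/(2N)$, together with strong convexity, gives
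\[
\frac\lambda4\|\widehat X-X_*\|_F^2\le\frac\e2\big(\ip\Sigma{|M_*|}+2\big)+\delta .
\]
Take $\Mh$ to be the first diagonal block of $\widehat X$.

In (c), $\phi$ is nondecreasing on $[0,B]$. By eigenvalue interlacing, compression to the span of the $\bu_a$ does not increase $F$. So some minimizer has rank at most $2N$, and it satisfies $\ip E{M_*}\le4B$. In (d), a minimizer satisfies $\ip E{M_*}\le F(M_*)/\mu$. Both claims follow from Theorem~\ref{thm:main}. \qed

\end{document}
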